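# Anchor selection in distributed proximal gradient methods: sharp thresholds and a hidden objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gebrie's incremental and parallel proximal gradient algorithms each agent holds a private Halpern anchor, yet the anchors do not appear in the convergence theorems. We determine when they decide the limit. Let $\lambda_n$ be the step size and $\alpha_n=o(\lambda_n)$ the anchor weight. For projection constraints admitting Lagrange multipliers, both algorithms always converge strongly to the solution nearest the mean anchor if and only if $\lambda_n^2=O(\alpha_n)$. This is also the exact condition for the iterates always to be bounded. The exact condition is $\lambda_n^2=o(\alpha_n)$ for linearly regular firmly nonexpansive constraints, and $\lambda_n^3=o(\alpha_n)$ for smooth convex programs. At and below the cubic scale, a convex curvature functional competes with the anchors and then replaces them. We compute it explicitly. It depends on the algorithm and on the order of the agents.

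## 1 Introduction

In many networked systems the cost and the constraints of an optimization problem are divided among agents, each of whom can use only its own data. A standard model in a real Hilbert space $H$ is

$$\text{minimize }\ \psi(x)=\sum_{i=1}^M\big(f_i(x)+h_i(x)\big)\quad\text{subject to }\ x\in S=\bigcap_{i=1}^M C_i,\qquad C_i=\operatorname{Fix}T_i. \tag{1}$$

Agent $i\in I=\{1,\dots,M\}$ holds a convex function $f_i$, a smooth convex function $h_i$ and a firmly nonexpansive mapping $T_i$. We write $\Omega$ for the solution set.

Following methods of Iiduka [2, 3], Gebrie [1] proposed an incremental and a parallel algorithm for (1). Each agent takes a proximal gradient step of size $\lambda_n$, applies $T_i$, and moves a fraction $\alpha_n=o(\lambda_n)$ of the way to its anchor $u^{(i)}$. Assuming that the iterates are bounded, it is shown in [1] that their weak cluster points lie in $\Omega$, and that they converge weakly if $\psi$ is strictly convex.

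In Halpern's method [4], the anchor selects the nearest fixed point. One would therefore expect the agents to reach the compromise

$$P_\Omega\bar u,\qquad \bar u=\frac1M\sum_{i=1}^M u^{(i)}.$$

We ask whether they do, and what selects the limit when they do not. The obstacle is that processing the data one piece at a time produces a drift along $\Omega$, which the anchors must overcome. The following conditions turn out to be necessary and sufficient for strong convergence to $P_\Omega\bar u$ throughout each class. No boundedness assumption is made.

| Class of problems | Exact condition | Result |
|---|---|---|
| Projections with multipliers, arbitrary convex $f_i$ | $\lambda_n^2=O(\alpha_n)$ | Theorem 1 |
| Linearly regular firmly nonexpansive mappings | $\lambda_n^2=o(\alpha_n)$ | Theorem 2 |
| Convex programs with $C^{1,\nu}$ pieces, $0<\nu\le1$ | $\lambda_n^{2+\nu}=o(\alpha_n)$ | Theorem 3 |

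The first line includes the classical pair $\alpha_n=1/n$, $\lambda_n=c/\sqrt n$, for every $c>0$. Theorem 4 treats finite-dimensional programs when $\alpha_n/\lambda_n^3\to\mu<\infty$. There the limit minimizes $\frac{\mu M}2\|x-\bar u\|^2+\Phi(x)$ over $\Omega$, for an explicit convex function $\Phi$. Thus the selection obeys a variational principle, although the cycles of sequential projection methods in general do not [12].

The closest incremental result we know is that of Amini and Yousefian [5]. They use subgradient steps on a common compact set and require, in our notation, $\lambda_n^2=o(\alpha_n)$ and $\sum\lambda_n^2<\infty$. Hierarchical selection by several vanishing weights was studied by Cabot [6]. For one nonexpansive mapping with an error bound, sufficient conditions appear in Marino and Xu [7] and in Ceng, Ansari and Wen [8]. The sufficiency part of Theorem 2 is a multi-agent counterpart of those results. Theorems 1, 3 and 4 go past the condition $\lambda_n^2=o(\alpha_n)$. Sulaver [9] found sharp *upper* bounds on the anchor weight, and a critical limit in a linear model, when the operators have a common solution. Our *lower* bounds arise because the agents' costs need not have a common minimizer.

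Two ideas are borrowed. Comparing inner iterates with shifted copies of a solution comes from the analysis of smooth finite sums by Mishchenko, Khaled and Richtárik [10]. For nonsmooth data the shifts depend on a choice of multiplier, and we identify the right one through a variational inequality. Our oscillating example uses facets of alternating slope, as does the counterexample of Cominetti, Roshchina and Williamson [11] to De Pierro's conjecture. Selection by curvature is also known for stochastic gradient descent [13], where it is caused by noise.

Section 2 collects the facts we use. Section 3 contains the main results, and Section 4 gives examples. All lemmas are proved in the appendices.

## 2 Required facts from convex analysis

For a closed convex set $C$, we write $P_C$, $N_C$ and $\iota_C$ for its projection, normal cone and indicator function, and $\operatorname{ri}C$ for its relative interior. Lower semicontinuous (lsc) convex functions are weakly lsc.

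**Proposition 1** [14].

(a) If $f$ is proper, lsc and convex, then $\operatorname{prox}_{\lambda f}$ is firmly nonexpansive, and $y=\operatorname{prox}_{\lambda f}(x)$ if and only if $x-y\in\lambda\partial f(y)$.

(b) If $h$ is convex and $\nabla h$ is $(1/L)$-Lipschitz, then $\mathrm{Id}-\lambda\nabla h$ is nonexpansive for $0\le\lambda\le2L$. If also $h\ge0$, then $\|\nabla h\|^2\le 2h/L$.

(c) If $T$ is firmly nonexpansive and $Tp=p$, then $\langle x-Tx,Tx-p\rangle\ge0$.

**Proposition 2** (Stampacchia [15]). Let $G$ be a nonempty closed convex set in a Hilbert space. Let $B$ be bounded and linear, with $\langle B\delta,\delta\rangle\ge c\|\delta\|^2$ on $G-G$ for some $c>0$. Then exactly one $g^*\in G$ satisfies $\langle Bg^*,g-g^*\rangle\ge0$ for all $g\in G$.

**Proposition 3** [14, 16, 17]. Let $C=\{x:c_l(x)\le0\text{ for all }l\}\neq\emptyset$, where the finitely many continuous convex functions $c_l$ are all affine or are all negative at some point. On each bounded set, $\operatorname{dist}(x,C)\le\kappa\max_l c_l(x)_+$ for some $\kappa$. In the affine case this holds on $H$, with $\kappa$ depending only on the linear parts (Hoffman's bound). If the $c_l$ are differentiable at $p\in C$, their active gradients generate $N_C(p)$.

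**Proposition 4** [18]. If $t_n\ge0$, $\alpha_n\in(0,1]$, $\sum\alpha_n=\infty$ and $t_{n+1}\le(1-\alpha_n)t_n+o(\alpha_n)$, then $t_n\to0$.

## 3 Main results

**Assumption 1.** Each $f_i$ is proper, lsc and convex. Each $h_i$ is convex with a $(1/L_i)$-Lipschitz gradient. Each $T_i$ is firmly nonexpansive. The optimal value is finite and $\Omega\neq\emptyset$. The problem belongs to one of the following classes.

- **(P)** $T_i=P_{C_i}$ for all $i$, and $0\in\sum_i\big(\nabla h_i(p)+\partial f_i(p)+N_{C_i}(p)\big)$ for some $p\in\Omega$.
- **(R)** The $f_i$ are finite and continuous, and for some $\kappa$ we have $\operatorname{dist}(x,S)\le\kappa\max_i\|x-T_ix\|$ for all $x$ near $P_\Omega\bar u$.

For finite continuous $f_i$, the inclusion in (P) is automatic if the $C_i$ coincide, are polyhedral, or have a common interior point.

**Condition 1.** The sequences $\alpha_n\in(0,1]$ and $\lambda_n>0$ are nonincreasing and tend to $0$. The sequences $\theta_n,\beta_n$ are nonnegative. Moreover:

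- **(C1)** $\sum\alpha_n=\infty$ and $\alpha_n=o(\lambda_n)$;
- **(C2)** $\lambda_n\le(1+\sigma\alpha_n)\lambda_{n+1}$ for some $\sigma\ge0$;
- **(C3)** $\theta_n+\lambda_n\beta_n=o(\alpha_n)$.

Every schedule allowed in [1] satisfies Condition 1. We recall the two algorithms, allowing arbitrary initial values.

**Algorithm 1 (incremental).** Put $w_n^{(1)}=x_n$. For $i=1,\dots,M$ compute

$$\begin{aligned}z_n^{(i)}&=w_n^{(i)}+\theta_n(w_n^{(i)}-w_{n-1}^{(i)}),& d_{n+1}^{(i)}&=-\nabla h_i(z_n^{(i)})+\beta_nd_n^{(i)},\\ y_n^{(i)}&=\operatorname{prox}_{\lambda_nf_i}(z_n^{(i)}+\lambda_nd_{n+1}^{(i)}),& w_n^{(i+1)}&=\alpha_nu^{(i)}+(1-\alpha_n)T_iy_n^{(i)}.\end{aligned}$$

Set $x_{n+1}=w_n^{(M+1)}$.

**Algorithm 2 (parallel).** Use the same formulas with $z_n^{(i)}=x_n+\theta_n(x_n-x_{n-1})$, and set $x_{n+1}=\frac1M\sum_iw_n^{(i+1)}$.

Throughout this section we fix $M\ge1$, either algorithm, and parameters satisfying Condition 1. A statement about every problem of a class refers to all spaces $H$, anchors and initial values.

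### 3.1 Estimates common to both algorithms

Put

$$R_{i,n}(x)=\alpha_nu^{(i)}+(1-\alpha_n)T_i\operatorname{prox}_{\lambda_nf_i}(x-\lambda_n\nabla h_i(x)).$$

Let $F_n=R_{M,n}\circ\dots\circ R_{1,n}$ for Algorithm 1, and $F_n=\frac1M\sum_iR_{i,n}$ for Algorithm 2. For large $n$, the map $F_n$ is $(1-\alpha_n)$-Lipschitz. An *orbit* is a sequence with $\hat x_{n+1}=F_n\hat x_n$.

**Lemma 1.** Let $\{\hat x_n\}$ be an orbit. If $\{x_n\}$ or $\{\hat x_n\}$ is bounded, then all sequences generated by the algorithm are bounded and $x_n-\hat x_n\to0$. If $x_n\to p\in\Omega$, then $z_n^{(i)},y_n^{(i)},w_n^{(i+1)}\to p$.

Given $p\in\Omega$, $v\in H$ and $r>0$, an *escape sequence* consists of infinitely many indices $n$ and points $x=x(n)$ with

$$\|x-p-\lambda_nv\|\le r<\|F_nx-p-\lambda_nv\|.$$

Along such a sequence we omit the index $n$ and take it to be large.

**Lemma 2.** If $(p,v,r)$ has no escape sequence, then $\limsup\|x_n-p\|\le r$.

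We next describe one evaluation of $F_nx$. Let $J=I\times\{1,2,3\}$, and let $\xi_{i1}$ be the input of $R_{i,n}$. Define $\xi_j$ and $g=(g_j)\in H^J$ by

$$g_{i1}=\nabla h_i(\xi_{i1}),\qquad \xi_{i2}=\operatorname{prox}_{\lambda f_i}(\xi_{i1}-\lambda g_{i1})=\xi_{i1}-\lambda g_{i1}-\lambda g_{i2},\qquad \xi_{i3}=T_i\xi_{i2}=\xi_{i2}-\lambda g_{i3}.$$

The order of the steps is recorded by a linear operator $\Lambda$ on $H^J$:

$$(\Lambda g)_{i1}=\begin{cases}-\sum_{k<i}(g_{k1}+g_{k2}+g_{k3})&\text{for Algorithm 1},\\0&\text{for Algorithm 2},\end{cases}$$

$$(\Lambda g)_{i2}=(\Lambda g)_{i1}-g_{i1}-g_{i2},\qquad(\Lambda g)_{i3}=(\Lambda g)_{i2}-g_{i3}.$$

For $g^*\in H^J$ with $\sum_jg_j^*=0$, put

$$s_j=s_j(v)=v+(\Lambda g^*)_j,\qquad Q_v(\delta)=\|\delta\|^2-2\sum_j\langle\delta_j,s_j\rangle.$$

We shall compare $\xi_j$ with $p+\lambda s_j$. In class (P), write $\phi_{i1}=h_i$, $\phi_{i2}=f_i$, $\phi_{i3}=\iota_{C_i}$, and

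$$K_j=\partial\phi_j(p),\qquad G=\Big\{g\in\prod_jK_j:\ \sum_jg_j=0\Big\}.$$

**Lemma 3.** In class (P) the following hold.

(a) The multiplier set $G$ does not depend on $p\in\Omega$. Exactly one $g^*\in G$ satisfies

$$\langle\Lambda g^*,g-g^*\rangle\le0\quad\text{for all }g\in G. \tag{2}$$

(b) The functions $D_j(z)=\phi_j(z)-\phi_j(p)-\langle g_j^*,z-p\rangle$ are nonnegative and independent of $p\in\Omega$. Their set of common zeros is $\Omega$.

(c) For every $p\in\Omega$ and $\varepsilon>0$ there is $v\in H$ with $Q_v\ge-\varepsilon$ on $\prod_j(K_j-g_j^*)$.

In class (P) we always use this $g^*$. It is the same at every solution, which is why the leading part of the splitting error favours no solution over another.

**Lemma 4.** Let $\sum_jg^*_j=0$. Along an escape sequence put $\delta=g-g^*$ and

$$\Gamma=\lambda^2\|\delta\|^2-2\lambda^2\sum_i\|\delta_{i1}\|^2+2\lambda\sum_j\langle\delta_j,\xi_j-p-\lambda s_j\rangle.$$

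(a) We have $\xi_j=x+\lambda(\Lambda g)_j+O(\alpha)$ and $\Gamma\le O(\alpha)$.

(b) Suppose that

$$\Gamma\ge\tfrac12\lambda^2\|\delta\|^2+\lambda\sum_jD_j(\xi_j)-O(\lambda^2) \tag{3}$$

for nonnegative lsc convex functions $D_j$ whose common zeros lie in $\Omega$. Then $\|x-p\|\to r$, all weak cluster points of $x$ lie in $\Omega$, and

$$\Gamma\le\alpha\big(2M\langle\bar u-x,x-p\rangle+o(1)\big). \tag{4}$$

If moreover $p=P_\Omega\bar u$, then

$$\limsup\Gamma/\alpha\le-2Mr^2. \tag{5}$$

Estimate (3) always holds in class (P). Indeed, $\delta_j\in\partial D_j(\xi_j)$, so

$$\gamma_j:=\langle\delta_j,\xi_j-p\rangle\ge D_j(\xi_j)\ge0.$$

With $c_0=4/\min_iL_i$, Proposition 1(b) gives

$$2\|\delta_{i1}\|^2\le c_0D_{i1}(\xi_{i1}). \tag{6}$$

Once $c_0\lambda\le1$, it follows that

$$\Gamma\ge\lambda^2Q_v(\delta)+\lambda\sum_j\gamma_j. \tag{7}$$

This implies (3), because $Q_v(\delta)\ge\frac12\|\delta\|^2-2\|s\|^2$.

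### 3.2 The quadratic threshold

**Lemma 5.** Suppose that $\limsup\lambda_n^2/\alpha_n=\infty$. There are two problems of class (P) in $\mathbb R^2$, with Lipschitz $f_i$, linear $h_i$ and all anchors zero, with the following behaviour for all initial values. In the first, $\{x_n\}$ is unbounded. In the second, $\{x_n\}$ is bounded and does not converge.

**Theorem 1.** The following are equivalent.

(a) $\lambda_n^2=O(\alpha_n)$.

(b) For every problem of class (P), $x_n\to P_\Omega\bar u$ strongly.

(c) For every problem of class (P), the sequences $\{y_n^{(i)}\}$ are bounded.

(d) For every problem of class (P) in which the $\{y_n^{(i)}\}$ are bounded, $\{x_n\}$ converges weakly.

*Proof.* Boundedness of all the $\{y_n^{(i)}\}$ implies that of $\{x_n\}$, and the converse holds by Lemma 1. Thus (b) implies (c) and (d). Each of these implies (a), by Lemma 5.

Assume $\lambda_n^2\le c\alpha_n$, and let $p=P_\Omega\bar u$. Given $r>0$, choose $\varepsilon>0$ with $c\varepsilon<2Mr^2$, and take $v$ from Lemma 3(c). Suppose that $(p,v,r)$ has an escape sequence. By (7) and Lemma 4(a), $\gamma_j=O(\alpha/\lambda+\lambda)\to0$.

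We claim that $\liminf Q_v(\delta)\ge-\varepsilon$. If the lower limit is finite, pass to a subsequence attaining it. Since $Q_v$ is coercive, we may assume $\delta\rightharpoonup\bar\delta$. For every $z\in H$,

$$D_j(z)\ge D_j(\xi_j)+\langle\delta_j,z-\xi_j\rangle\ge\langle\delta_j,z-p\rangle-\gamma_j.$$

Passing to the limit gives $\bar\delta_j\in\partial D_j(p)=K_j-g_j^*$. Hence $\liminf Q_v(\delta)\ge Q_v(\bar\delta)\ge-\varepsilon$, as claimed.

Now (7) gives $\liminf\Gamma/\alpha\ge-c\varepsilon>-2Mr^2$, contradicting (5). By Lemma 2, $\limsup\|x_n-p\|\le r$. Since $r$ was arbitrary, (b) follows. ∎

Statement (c) is the boundedness hypothesis of [1], so Theorem 1 says exactly when it can be dropped in class (P). For general firmly nonexpansive mappings, convergence to $P_\Omega\bar u$ fails at the endpoint $\lambda_n^2\asymp\alpha_n$.

**Lemma 6.** If $\limsup\lambda_n^2/\alpha_n>0$, there is a problem of class (R) in $\mathbb R^2$ for which $x_n\not\to P_\Omega\bar u$.

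**Theorem 2.** We have $x_n\to P_\Omega\bar u$ strongly for every problem of class (R) if and only if $\lambda_n^2=o(\alpha_n)$.

*Proof.* Necessity is Lemma 6. For sufficiency let $p=P_\Omega\bar u$. The subdifferential sum rule provides $g_{i1}^*=\nabla h_i(p)$, $g_{i2}^*\in\partial f_i(p)$ and $g_{i3}^*\in N_S(p)$ with total sum zero. Define $D_{i1},D_{i2}$ as in Lemma 3(b). With $\rho=1+\max_i\|g_{i3}^*\|$, put

$$D_{i3}(z)=\rho\operatorname{dist}(z,S)-\langle g_{i3}^*,z-p\rangle\ge\operatorname{dist}(z,S).$$

On $S$ we have $\sum_jD_j=\psi-\psi(p)$, so the common zeros of the $D_j$ lie in $\Omega$.

Take $v=0$ and $r$ so small that the bound in (R) holds on the closed ball of radius $r$ about $p$. Suppose there is an escape sequence. Estimate (6) still holds, as does $\gamma_j\ge D_j(\xi_j)$ for $j=i1,i2$. Proposition 1(c) gives

$$\gamma_{i3}\ge D_{i3}(\xi_{i3})-\rho\operatorname{dist}(\xi_{i3},S).$$

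Also $\|x-T_kx\|\le2\|x-\xi_{k2}\|+\lambda\|g_{k3}\|$ for every $k$. Hence (R) and Lemma 4(a) yield $\operatorname{dist}(\xi_{i3},S)\le O(\lambda)(1+\|\delta\|)$. Consequently

$$\Gamma\ge\lambda^2Q_0(\delta)+\lambda\sum_jD_j(\xi_j)-O(\lambda^2)(1+\|\delta\|),$$

which implies (3). In particular $\Gamma\ge-O(\lambda^2)=-o(\alpha)$, contradicting (5). Apply Lemma 2 and let $r\to0$. ∎

### 3.3 The threshold for smooth convex programs

We call a problem of class (P) a *convex program* if

$$f_i=\max_lf_{il},\qquad C_i=\{x:c_{il}(x)\le0\text{ for all }l\}$$

for finitely many continuous convex functions $H\to\mathbb R$, called its *pieces*. For each $i$, the $c_{il}$ must be all affine or all negative at some point. An empty family of constraints means $C_i=H$.

When the pieces are differentiable near $p\in\Omega$, put

$$Z_j=N_{K_j}(g_j^*),\qquad V=\{v\in H:s_j(v)\in Z_j\text{ for all }j\}. \tag{8}$$

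**Lemma 7.** Let $0<\nu\le1$.

(a) Suppose that the pieces of a convex program have $\nu$-Hölder gradients near $p\in\Omega$. Then $V$ is a nonempty polyhedron. For $v\in V$ and $\lambda\downarrow0$ there are points $q_j=p+\lambda s_j+O(\lambda^{1+\nu})$ with $D_j(q_j)=O(\lambda^{1+\nu})$. If the pieces and the $h_i$ are affine, both error terms vanish for small $\lambda$.

(b) If $\limsup\lambda_n^{2+\nu}/\alpha_n>0$, there is a convex program in $\mathbb R^2$, whose pieces have $\nu$-Hölder gradients near $P_\Omega\bar u$, for which $x_n\not\to P_\Omega\bar u$. For $\nu=1$ its data are real analytic near that point.

**Theorem 3.** Let $0<\nu\le1$. We have $x_n\to P_\Omega\bar u$ strongly for every convex program whose pieces have $\nu$-Hölder gradients near $P_\Omega\bar u$ if and only if $\lambda_n^{2+\nu}=o(\alpha_n)$. If the pieces and the $h_i$ are affine, Condition 1 alone suffices.

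*Proof.* Necessity is Lemma 7(b). Let $p=P_\Omega\bar u$, $v\in V$ and $r>0$, and suppose there is an escape sequence. For any points $q_j$, the subgradient inequality gives

$$\langle\delta_j,\xi_j-p-\lambda s_j\rangle\ge D_j(\xi_j)-D_j(q_j)-\|\delta_j\|\,\|q_j-p-\lambda s_j\|.$$

Together with (6) and Young's inequality, this yields

$$\Gamma\ge\tfrac12\lambda^2\|\delta\|^2+(2\lambda-c_0\lambda^2)\sum_jD_j(\xi_j)-2\lambda\sum_jD_j(q_j)-2\sum_j\|q_j-p-\lambda s_j\|^2. \tag{9}$$

With the points of Lemma 7(a) we obtain $\Gamma\ge-O(\lambda^{2+\nu})=-o(\alpha)$. In the affine case we obtain $\Gamma\ge0$. Both contradict (5), and Lemma 2 finishes the proof. ∎

### 3.4 The hidden objective

We now identify the limit at and below the cubic scale.

**Assumption 2.** The problem is a convex program in a finite-dimensional space. The pieces and the $h_i$ have locally Lipschitz Hessians on an open set containing $\operatorname{ri}\Omega$. At the points of $\operatorname{ri}\Omega$, for each $i$ separately:

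- the gradients of the active $f_{il}$ are affinely independent;
- the gradients of the active $c_{il}$ are linearly independent, or all the $c_{il}$ are affine.

No growth condition or strict complementarity is assumed.

Fix $y_0\in\operatorname{ri}\Omega$. Let $\varphi_{jl}$ denote the pieces of $\phi_j$ active at $y_0$. For $j=i1$ the only piece is $h_i$. Write

$$g_j^*=\sum_l\omega_{jl}\nabla\varphi_{jl}(y_0),\qquad\omega_{jl}\ge0,$$

where $\sum_l\omega_{jl}=1$ for $j=i1,i2$. With $V$ given by (8) at $y_0$, define for $y\in\operatorname{ri}\Omega$

$$B_j(y)=\sum_l\omega_{jl}\nabla^2\varphi_{jl}(y),\qquad \Phi(y)=\min_{v\in V}\ \frac12\sum_j\langle B_j(y)s_j(v),s_j(v)\rangle. \tag{10}$$

The minimum exists because a nonnegative quadratic function attains its infimum on a polyhedron.

**Lemma 8.** Under Assumption 2, the set $V$ and the function $\Phi$ do not depend on $y_0$, and $\Phi$ is convex. For $y\in\operatorname{ri}\Omega$ the following hold.

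(a) If $v$ attains the minimum in (10), there are points $q_j=y+\lambda s_j(v)+O(\lambda^2)$ with $\lambda^{-2}\sum_jD_j(q_j)\to\Phi(y)$ as $\lambda\downarrow0$.

(b) For any sequences with $\lambda\to0^+$, $x\to y$ and $\zeta_j=x+\lambda(\Lambda g^*)_j+o(\lambda)$, we have $\liminf\lambda^{-2}\sum_jD_j(\zeta_j)\ge\Phi(y)$.

Extend $\Phi$ to $\Omega$ by taking its lsc hull. It may equal $+\infty$ on the relative boundary.

**Theorem 4.** Let Assumption 2 hold, let $\alpha_n/\lambda_n^3\to\mu\in[0,\infty)$, and put

$$W(y)=\frac{\mu M}2\|y-\bar u\|^2+\Phi(y),\qquad y\in\Omega.$$

(a) If $\mu>0$, then $x_n$ converges to the unique minimizer of $W$.

(b) If $\mu=0$ and $\Phi$ has a unique minimizer, then $x_n$ converges to it, whatever the anchors are.

*Proof.* In case (a), $W$ is proper, lsc and strongly convex. Thus in both cases it has a unique minimizer $p^*$. Fix $r>0$. By compactness and lower semicontinuity,

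$$W_r:=\inf\{W(y):y\in\Omega,\ r/4\le\|y-p^*\|\le r\}>W(p^*).$$

The function $W$ is continuous along segments from $\operatorname{ri}\Omega$ to $p^*$ [19, Theorem 7.5]. We can therefore choose $p\in\operatorname{ri}\Omega$ with $\|p-p^*\|\le r/4$ and $W(p)<W_r$. Take $v$ and $q_j$ from Lemma 8(a) at $p$.

Suppose that $(p,v,r)$ has an escape sequence. The derivation of (9) is valid at every $p\in\Omega$, and $\Gamma\le O(\alpha)=O(\lambda^3)$. Hence $\|\delta\|^2=O(\lambda)$ and $\sum_jD_j(\xi_j)=O(\lambda^2)$. By Lemma 4, after passing to a subsequence,

$$x\to\bar x\in\Omega,\qquad\|\bar x-p\|=r,\qquad\lambda^{-2}\sum_jD_j(\xi_j)\to\ell.$$

Put $A(y)=\frac M2\|y-\bar u\|^2$. Divide (4) and (9) by $2\lambda^3$ and pass to the limit:

$$\ell-\Phi(p)\le\mu M\langle\bar u-\bar x,\bar x-p\rangle\le\mu\big(A(p)-A(\bar x)\big). \tag{11}$$

Since $\delta\to0$, Lemma 4(a) gives

$$\tfrac12(\xi_j+q_j)=\tfrac12(x+p+\lambda v)+\lambda(\Lambda g^*)_j+o(\lambda).$$

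The point $y=\frac12(\bar x+p)$ lies in $\operatorname{ri}\Omega$. Lemma 8(b) and the convexity of the $D_j$ show that $\Phi(y)\le\frac12(\ell+\Phi(p))$. With (11) and the convexity of $A$, this gives

$$W(y)\le\tfrac12\big(\mu A(\bar x)+\ell+W(p)\big)\le W(p)<W_r.$$

But $\|y-p\|=r/2$, so $r/4\le\|y-p^*\|\le3r/4$. This contradicts the definition of $W_r$. Lemma 2 now gives $\limsup\|x_n-p^*\|\le5r/4$ for every $r>0$. ∎

## 4 Examples

**Example 1 (power schedules).** Let $\lambda_n=(n+1)^{-c}$ and $\alpha_n=\lambda_n^m$, with $c>0$, $m>1$ and $mc\le1$. The exponents proposed in [1] correspond to $(m+1)c<1$, so every $m>1$ occurs there. Convergence to $P_\Omega\bar u$ is guaranteed exactly for $m<2$ in class (R), for $m\le2$ in class (P), and for $m<3$ for convex programs with $C^{1,1}$ pieces. The second experiment in [1] has $m=100$. Its solution is unique, so no selection effect can appear in it.

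**Example 2 (comparison of Algorithms 1 and 2).** Write $x=(a,b)\in\mathbb R^2$ and take

$$f_1=\|x\|,\quad h_1=-b,\quad C_1=\mathbb R^2;\qquad f_2=\|x-(1,0)\|,\quad h_2=0,\quad C_2=\mathbb R\times\{0\}.$$

Then $\Omega=[0,1]\times\{0\}$. The nonzero components of $g^*$ are $g_{12}^*=-g_{22}^*=(1,0)$ and $g_{23}^*=-g_{11}^*=(0,1)$. The nonzero matrices in (10) are $B_{12}=\operatorname{diag}(0,1/a)$ and $B_{22}=\operatorname{diag}(0,1/(1-a))$.

Membership in $V$ means that $s_{23}$ is horizontal. The second coordinates of $s_{12}$ and $s_{22}$ are then $1,1$ for Algorithm 1 and $2,1$ for Algorithm 2. The hidden objectives are therefore

$$\Phi_1(a,0)=\frac1{2a}+\frac1{2(1-a)},\qquad\Phi_2(a,0)=\frac2a+\frac1{2(1-a)}.$$

If $\lambda_n^2=O(\alpha_n)$, both algorithms converge to $P_\Omega\bar u$. If $\alpha_n=o(\lambda_n^3)$, Algorithm 1 converges to $(1/2,0)$ and Algorithm 2 converges to $(2/3,0)$, for all anchors and initial values.

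Now add an agent with $f_3=0$, $h_3=-b$ and $C_3=\mathbb R^2$. This changes neither $S$ nor the cost on $S$. For $\alpha_n=o(\lambda_n^3)$, the same calculation shows that Algorithm 1 converges to $(1/3,0)$ in the order $1,3,2$, and to $(1/2,0)$ in the order $3,1,2$.

## Conclusions

We have found, for three classes of problems, exactly how heavy the anchors must be for both algorithms to reach the solution nearest their mean. For smooth convex programs and lighter anchors, the curvature functional (10) governs the limit. We have not determined the behaviour when $\alpha_n=o(\lambda_n^3)$ and $\Phi$ has several minimizers or none. We make no claim for constraints outside classes (P) and (R).

## APPENDIX A. Proofs of the Lemmas in Subsection 3.1

### A.1. Proof of Lemma 1

Let $p\in\Omega$. In both classes there is $g\in\partial f_i(p)$; for (P), see the first paragraph of A.3. Since $\operatorname{prox}_{\lambda f_i}(p+\lambda g)=p$,

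$$\|\operatorname{prox}_{\lambda f_i}(z)-p\|\le\|z-p\|+\lambda\|g\|. \tag{12}$$

Thus all maps in the algorithms have linear growth, uniformly in $n$. Put

$$\pi_n=1+\|x_n\|+\sum_i\big(\|w_n^{(i+1)}\|+\|d_{n+1}^{(i)}\|\big),\qquad X_n=1+\max_{k\le n}\|x_k\|.$$

Estimating the $M$ updates in turn gives $\pi_n\le cX_n+c(\theta_n+\beta_n)\pi_{n-1}$ for a constant $c$. By (C1) and (C3), $\theta_n+\beta_n\to0$. Since $X_n$ is nondecreasing, induction gives $\pi_n=O(X_n)$.

Nonexpansiveness now yields, for large $n$,

$$\|x_{n+1}-F_nx_n\|\le O(\theta_n+\lambda_n\beta_n)X_n.$$

Hence $t_n=\|x_n-\hat x_n\|$ satisfies

$$t_{n+1}\le(1-\alpha_n)t_n+\varepsilon_n\alpha_nX_n,\qquad\varepsilon_n\to0.$$

If the orbit is bounded, then $X_n\le c'+\max_{k\le n}t_k$ for some $c'$. Once $\varepsilon_n\le1/2$, we get $t_{n+1}\le\max\{c',\max_{k\le n}t_k\}$. So $X_n$ is bounded under either hypothesis. All generated sequences are then bounded, and $t_n\to0$ by Proposition 4. The last assertion follows agent by agent from (12) and $T_ip=p$. ∎

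### A.2. Proof of Lemma 2

Let $U_n$ be the closed ball of radius $r$ about $p+\lambda_nv$. For large $n$ we have $F_n(U_n)\subset U_n$. For any orbit, $t_n=\operatorname{dist}(\hat x_n,U_n)$ therefore satisfies

$$t_{n+1}\le(1-\alpha_n)t_n+(\lambda_n-\lambda_{n+1})\|v\|.$$

The last term is $o(\alpha_n)$ by (C2). So $t_n\to0$, and Lemma 1 applies. ∎

### A.3. Proof of Lemma 3

(a), (b). Let $g$ be any multiplier at $p$. The functions $\phi_j-\phi_j(p)-\langle g_j,\cdot-p\rangle$ are nonnegative and sum to $\psi+\iota_S-\psi(p)$. Their common zeros are therefore exactly $\Omega$. Each of them is minimized at every $p'\in\Omega$, so $g_j\in\partial\phi_j(p')$. This proves (b) and shows that $G$ is independent of $p$.

The set $G$ is nonempty, closed and convex. For $\delta\in G-G$ we have $\delta_{i1}=0$ and $\sum_j\delta_j=0$. Expanding the partial sums gives

$$-\langle\Lambda\delta,\delta\rangle=\begin{cases}\frac12\|\delta\|^2&\text{for Algorithm 1},\\ \frac12\|\delta\|^2+\frac12\sum_i\|\delta_{i2}+\delta_{i3}\|^2&\text{for Algorithm 2}.\end{cases}$$

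Apply Proposition 2 with $B=-\Lambda$.

(c). Write $\Sigma\delta=\sum_j\delta_j$ and $K'=\prod_j(K_j-g_j^*)$. For $k\ge1$, let $\delta^k$ minimize the strongly convex function $Q_0(\delta)+k\|\Sigma\delta\|^2$ over $K'$. Comparison with $\delta=0$ shows that $\{\delta^k\}$ is bounded and $\Sigma\delta^k\to0$. Along a subsequence, therefore, $\delta^k\rightharpoonup\bar\delta\in G-g^*$.

Put $v_k=-k\Sigma\delta^k$. The convex function $Q_{v_k}$ has the same gradient at $\delta^k$ as the penalized function. So $\delta^k$ also minimizes it over $K'$, and

$$\min_{K'}Q_{v_k}=Q_0(\delta^k)+2k\|\Sigma\delta^k\|^2\ge-2\langle\Lambda g^*,\delta^k\rangle.$$

Along the subsequence the right side tends to $-2\langle\Lambda g^*,\bar\delta\rangle$, which is nonnegative by (2). Take $v=v_k$ for a large $k$ in this subsequence. ∎

### A.4. Proof of Lemma 4

(a). The points $x$ are bounded, and so are the $\xi_j$, by (12). Each anchor step thus has length $O(\alpha)$. This gives the formula for $\xi_j$.

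Put $e_j=\xi_j-p-\lambda s_j$ and $e_i^+=e_{i3}+\alpha(u^{(i)}-\xi_{i3})$. We have $e_{i2}=e_{i1}-\lambda\delta_{i1}-\lambda\delta_{i2}$ and $e_{i3}=e_{i2}-\lambda\delta_{i3}$. Expanding squares gives

$$\begin{aligned}\|e_i^+\|^2-\|e_{i1}\|^2={}&\lambda^2\big(\|\delta_{i1}\|^2-\|\delta_{i2}\|^2-\|\delta_{i3}\|^2\big)-2\lambda\sum_{k=1}^3\langle\delta_{ik},e_{ik}\rangle\\&+2\alpha\langle u^{(i)}-\xi_{i3},e_{i3}\rangle+O(\alpha^2).\end{aligned}$$

For Algorithm 1 we have $e_{11}=x-p-\lambda v$, $e_i^+=e_{i+1,1}$ for $i<M$, and $e_M^+=F_nx-p-\lambda v$. For Algorithm 2 every $e_{i1}$ equals $x-p-\lambda v$, and the mean of the $e_i^+$ is $F_nx-p-\lambda v$. Both statements use $\sum_jg_j^*=0$.

By telescoping in the first case and convexity in the second, the left sides have positive sum along an escape sequence. Hence

$$\Gamma\le2\alpha\sum_i\langle u^{(i)}-\xi_{i3},e_{i3}\rangle+O(\alpha^2)=O(\alpha). \tag{13}$$

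(b). By (3), (13) and $\alpha=o(\lambda)$, we have $\lambda\delta\to0$ and $D_j(\xi_j)\to0$. Thus $\xi_j-x\to0$ and $F_nx-x\to0$. The definition of an escape sequence then forces $\|x-p\|\to r$. By weak lower semicontinuity, every weak cluster point of $x$ is a common zero of the $D_j$, and so lies in $\Omega$.

Estimate (4) now follows from (13). Finally,

$$\langle\bar u-x,x-p\rangle=\langle\bar u-p,x-p\rangle-\|x-p\|^2.$$

If $p=P_\Omega\bar u$, the first term on the right has nonpositive upper limit. This proves (5). ∎

## APPENDIX B. Proofs of the Lemmas in Subsections 3.2–3.4

Three observations serve all the counterexamples.

First, by Lemma 1 it suffices to study one orbit.

Second, it suffices to construct one agent, with anchor $u$. For Algorithm 2, take $M$ copies of it. For Algorithm 1, follow it by $M-1$ agents with zero costs, $T_i=\mathrm{Id}$ and anchor $u$. This only replaces $\alpha_n$ in $F_n$ by $1-(1-\alpha_n)^M\in[\alpha_n,M\alpha_n]$, which preserves monotonicity, (C1), (C2) and the hypotheses of the lemmas.

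Third, define the *window* of $N$ as $\{N,\dots,N'-1\}$, where $N'$ is the least index with $\sum_{n=N}^{N'-1}\alpha_n\ge1$. This sum is at most $2$. With $\eta=e^{-\sigma}$, Condition 1 gives

$$\alpha_n\le\alpha_N,\qquad\eta\lambda_N\le\lambda_n\le\lambda_N\quad\text{on the window of }N. \tag{14}$$

In each counterexample $H=\mathbb R^2$ and $h(a,b)=-b$.

### B.1. Proof of Lemma 5

Choose increasing indices $N_k$, and put $\tau_k=\eta\lambda_{N_k}/12$, in such a way that

$$\alpha_{N_1}\le\tfrac12,\qquad\lambda_{N_1}\le1,\qquad\lambda_{N_{k+1}}\le\tau_k/2,\qquad\lambda_{N_k}^2/\alpha_{N_k}\ge12\eta^{-2}4^kk^2.$$

In the first problem let $C'=[0,\infty)$ and $r_k=k$. In the second let $C'=[-1,1]$ and $r_k=(-1)^k$. Put $u=0$, $C=C'\times\{0\}$, $T=P_C$, and

$$\ell_k(a,b)=4^{-k}\big(b-\tau_k(2+a/r_k)\big),\qquad f=\max\Big\{0,\ \sup_k\ell_k\Big\}.$$

The function $f$ is convex and Lipschitz, and it vanishes on $C$. Thus $\Omega=C$. On $C$ we have $0\in\partial f$ and $-\nabla h\in N_C$, so (P) holds.

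Let $n$ lie in the window of $N_k$, and put $t_n=4^{-k}\lambda_n\tau_k/r_k$. By (14), $k\alpha_n\le|t_n|\le4^{-k}$. We claim that

$$\operatorname{prox}_{\lambda_nf}(a,\lambda_n)=\big(a+t_n,(1-4^{-k})\lambda_n\big)\quad\text{if }a\in C'\text{ and }|a|\le|r_k|. \tag{15}$$

Call the right side $(a',b')$. It equals $(a,\lambda_n)-\lambda_n\nabla\ell_k$, so it suffices to show that $f=\ell_k$ there. We have $2+a'/r_j\ge1/2$ for all $j$, as well as $2+a'/r_k\le7/2$ and $9\tau_k\le b'\le\lambda_{N_k}$. At $(a',b')$ it follows that

$$\ell_k\ge4^{-k}b'/2>0,\qquad\ell_j\le4^{-k}b'/4\quad(j>k),\qquad\ell_j\le0\quad(j<k).$$

This proves (15).

The orbit starting at $0$ has the form $(a_n,0)$ with $a_n\in C'$. Whenever (15) applies, $a_{n+1}=(1-\alpha_n)P_{C'}(a_n+t_n)$.

In the first problem, suppose that $a_n\le R$ for all $n$. For $k>4R$ we get $a_{n+1}-a_n\ge(k/2-R)\alpha_n$ throughout the window of $N_k$. The total increase exceeds $R$, a contradiction.

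In the second problem the orbit is bounded. Suppose that $a_n\to a^*\le0$. For large even $k$, the point $a_n+t_n$ lies in $[-1,1]$ throughout the window of $N_k$. The total increase over that window is then at least $k/2-1$, a contradiction. If $a^*>0$, argue symmetrically with odd $k$. ∎

### B.2. Proof of Lemma 6

Take $u=(1,0)$, $f=0$ and $T=\operatorname{prox}_\varphi$, where $\varphi(a,b)=\sqrt{a^2+b^2}-a$. Then $S=\Omega=[0,\infty)\times\{0\}$ and $P_\Omega u=u$. Explicitly,

$$Tx=\Big(1-\frac1{\max\{1,\|x+u\|\}}\Big)(x+u).$$

Near $u$, the second coordinate of $x-Tx$ is $b/\|x+u\|$, while $\operatorname{dist}(x,S)=|b|$. So (R) holds.

The orbit $(a_n,b_n)$ starting at $u$ has $b_n\ge0$. Suppose that it converges to $u$. For large $n$, the first coordinate of $T(a_n,b_n+\lambda_n)$ is

$$a_n+1-\frac{a_n+1}{\sqrt{(a_n+1)^2+(b_n+\lambda_n)^2}}\ge a_n+c\lambda_n^2$$

with $c>0$. Thus, for $m=2$ and all large $n$,

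$$a_{n+1}-a_n\ge\tfrac c2\lambda_n^m-\alpha_n|a_n-1|. \tag{16}$$

By hypothesis, $\lambda_N^m\ge\varepsilon\alpha_N$ for some $\varepsilon>0$ and infinitely many $N$. Summing (16) over their windows and using (14) gives $a_{N'}-a_N\ge c\varepsilon\eta^m/2-o(1)$. This contradicts $a_n\to1$. ∎

### B.3. Proof of Lemma 7

(a). Each $K_j$ is a singleton, the convex hull of finitely many active gradients, or the cone they generate. All the $K_j$ are therefore polyhedra in one finite-dimensional subspace.

By (2), $g^*$ solves the linear program of maximizing $\langle\Lambda g^*,g\rangle$ over $\prod_jK_j$ subject to $\sum_jg_j=0$. Let $v$ be a Lagrange multiplier of the equality. Then $g_j^*$ maximizes $\langle s_j(v),\cdot\rangle$ over $K_j$ for each $j$, so $v\in V$. The cones $Z_j$ are polyhedral, and hence so is $V$.

Let $v\in V$. For $j=i1,i2$, take $q_j=p+\lambda s_j$. Expanding the active pieces gives

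$$\phi_j(q_j)\le\phi_j(p)+\lambda\max_{g\in K_j}\langle g,s_j\rangle+O(\lambda^{1+\nu}).$$

The maximum equals $\langle g_j^*,s_j\rangle$, so $D_j(q_j)=O(\lambda^{1+\nu})$.

For $j=i3$, the set $K_j$ is a cone. Thus $\langle g_j^*,s_j\rangle=0$, and $\langle\nabla c_{il}(p),s_j\rangle\le0$ for every active $l$. It follows that $c_{il}(p+\lambda s_j)\le O(\lambda^{1+\nu})$ for all $l$. By Proposition 3, the point $q_j=P_{C_i}(p+\lambda s_j)$ has both required properties. For affine data there are no remainders.

(b). Take $u=(1,0)$, $C=\mathbb R\times\{0\}$, $T=P_C$, and

$$f(a,b)=\big(|a|^{1+\nu}+|b|^{1+\nu}\big)^{1/(1+\nu)}-a.$$

This is a convex program with $\Omega=[0,\infty)\times\{0\}$. Near $u$ the gradient of $f$ is $\nu$-Hölder, with $\nabla f(u)=0$ and $\partial_af\le-c_1|b|^{1+\nu}$ for some $c_1>0$.

Suppose that the orbit $(a_n,0)$ starting at $u$ converges to $u$. Then $(a',b')=\operatorname{prox}_{\lambda_nf}(a_n,\lambda_n)$ also tends to $u$. For large $n$,

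$$b'=\lambda_n\big(1-\partial_bf(a',b')\big)\ge\lambda_n/2,\qquad a'=a_n-\lambda_n\partial_af(a',b')\ge a_n+c\lambda_n^{2+\nu}$$

with $c>0$. So (16) holds with $m=2+\nu$, and we obtain the same contradiction as in B.2. ∎

### B.4. Proof of Lemma 8

Each $\phi_j$ is affine on $\Omega$, because $D_j$ vanishes there. A nonpositive convex function on $\Omega$ that vanishes at a relative interior point vanishes on all of $\Omega$. Apply this to $f_{il}-f_i$ and to $c_{il}$. It shows that the active sets are constant on $\operatorname{ri}\Omega$ and that the active pieces are affine on $\Omega$.

The nonnegative function

$$E_{jl}(z)=\varphi_{jl}(z)-\varphi_{jl}(y_0)-\langle\nabla\varphi_{jl}(y_0),z-y_0\rangle$$

is affine on $\Omega$ and zero at $y_0$, so it vanishes on $\Omega$. Its gradient therefore vanishes on $\operatorname{ri}\Omega$, and the active gradients are constant there. Hence $K_j$, $Z_j$ and $V$ do not depend on $y_0$. The weights $\omega_{jl}$ are unique by Assumption 2, except for affine constraints, where $B_j=0$ for any choice. So $\Phi$ does not depend on $y_0$ either.

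Put $E_j=\sum_l\omega_{jl}E_{jl}$. This function is convex, with $0\le E_j\le D_j$ and $\nabla^2E_j=B_j$. For $y\in\operatorname{ri}\Omega$,

$$\tfrac12\langle B_j(y)s,s\rangle=\lim_{t\downarrow0}t^{-2}E_j(y+ts). \tag{17}$$

The left side is thus jointly convex in $(y,s)$. Partial minimization shows that $\Phi$ is convex, and hence continuous, on $\operatorname{ri}\Omega$.

(a). By Taylor's formula, it suffices to find $q_j=y+\lambda s_j+O(\lambda^2)$ with $D_j(q_j)=E_j(q_j)$. For $j=i1$, and for affine constraints, take $q_j=y+\lambda s_j$.

For the other constraints, linear independence and the inverse function theorem give $q_j=y+\lambda s_j+O(\lambda^2)$ with

$$\varphi_{jl}(q_j)=\lambda\langle\nabla\varphi_{jl}(y),s_j\rangle\quad\text{for all active }l.$$

Since $s_j\in Z_j$, these numbers are nonpositive and their $\omega$-weighted sum is zero. The inactive constraints stay negative. Thus $q_j\in C_i$ and $D_j(q_j)=E_j(q_j)$.

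For $j=i2$, affine independence gives $q_j=y+\lambda s_j+O(\lambda^2)$ such that $\varphi_{jl}(q_j)-\lambda\langle\nabla\varphi_{jl}(y),s_j\rangle$ has the same value $t$ for all active $l$. Since $s_j\in Z_j$,

$$f_i(q_j)=t+\lambda\langle g_j^*,s_j\rangle=\sum_l\omega_{jl}\varphi_{jl}(q_j).$$

Again $D_j(q_j)=E_j(q_j)$.

(b). Passing to a subsequence that attains the lower limit, we may assume $\sum_jD_j(\zeta_j)=O(\lambda^2)$. Put $y'=P_\Omega x$. Then $y'\to y$, and eventually $y'\in\operatorname{ri}\Omega$.

*Step 1: an admissible shift.* Near $0$, the polyhedron $K_j-g_j^*$ coincides with the polar cone of $Z_j$. Hence, for a fixed $c>0$,

$$D_j(\zeta_j)\ge\sup_{g\in K_j}\langle g-g_j^*,\zeta_j-y'\rangle\ge c\operatorname{dist}(\zeta_j-y',Z_j).$$

For $\tilde v=(x-y')/\lambda$ this gives $\operatorname{dist}(s_j(\tilde v),Z_j)\to0$. By Hoffman's bound there is $\hat v\in V$ with $\hat v-\tilde v\to0$. Therefore

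$$\zeta_j=y'+\lambda s_j(\hat v)+o(\lambda),\qquad\lambda\hat v\to0. \tag{18}$$

*Step 2: bounded minimizers.* Eventually $2y'-y$ and $2y-y'$ lie in $\operatorname{ri}\Omega$. Apply the joint convexity in (17) to $(y',s)=\frac12(y,2s)+\frac12(2y'-y,0)$, and then exchange $y$ and $y'$. This gives

$$\tfrac12B_j(y)\preceq B_j(y')\preceq2B_j(y).$$

In particular, $B_j(y)$ and $B_j(y')$ have the same kernel.

Let $v''$ attain $\Phi(y')$. Since $\Phi(y')$ is bounded, so are the vectors $B_j(y)v''$. Apply Hoffman's bound to the system

$$v'\in V,\qquad B_j(y)v'=B_j(y)v''\quad(j\in J).$$

It has solutions $v'$ that remain bounded along the sequence. Because the kernels agree, these also attain $\Phi(y')$.

*Step 3: the lower bound.* Put $q_j'=y'+\lambda s_j(v')$. Since the Hessians are locally Lipschitz,

$$\sum_jE_j(q_j')=\lambda^2\Phi(y')+O(\lambda^3),\qquad\nabla E_j(q_j')=\lambda B_j(y')s_j(v')+O(\lambda^2).$$

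By (18), $\zeta_j-q_j'=\lambda(\hat v-v')+o(\lambda)$, and this tends to zero. The gradient inequality for $E_j$ at $q_j'$ now gives

$$\sum_jD_j(\zeta_j)\ge\sum_jE_j(\zeta_j)\ge\lambda^2\Phi(y')+\lambda^2\Big\langle\sum_jB_j(y')s_j(v'),\ \hat v-v'\Big\rangle-o(\lambda^2).$$

The inner product is nonnegative, because $v'$ attains the minimum in (10) over the convex set $V$ and $\hat v\in V$. Since $\Phi(y')\to\Phi(y)$, assertion (b) follows. ∎
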